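\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\PP}{\mathcal P}
\newcommand{\hd}{\mathcal H}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\restr}{\mathbin{\llcorner}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\title{The critical exponent for diffuse minimizers of total variation\\
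with a concave jump cost in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planar branched transport between boundary sources and sinks amounts to minimizing a total variation in which a jump of height $m$ has a concave cost $\tau(m)$.
Dirks and Wirth showed that for $\tau'(0)<\infty$ the minimizer can have a diffuse derivative even if $\tau$ is strictly concave.
We find the exponent at which this happens for the same functional in every dimension $n\geq2$, with or without a quadratic fidelity term with Lipschitz data.
Let $\tau$ be strictly increasing and let $\tau'(0)m-\tau(m)$ be comparable to $m^p$ near zero.
If $p<3$, every bounded local minimizer is a pure jump function.
If $p\geq3$, every $C^2$ solution of the Euler--Lagrange equation of the ordinary total variation problem with nonvanishing gradient is minimizing in small balls.
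In this range the diffuse derivative of a bounded local minimizer does not charge sets of dimension less than $n-1+\frac2{p-1}$, and without fidelity term this bound is attained.
The main step shows that, near a typical point of the diffuse part, the jumps attached to its level set decay faster than any power of the distance.
\end{abstract}

\section{Introduction}

In generalized branched transport, moving a mass $m$ over a unit distance costs $\tau(m)$ for a concave function $\tau$.
The resulting discount on joint transport is meant to produce networks \cite{Xia,BW}.
In the plane, a flux between boundary sources and sinks is the rotated gradient of an image $u\in\BV(\Omega)$, and by \cite{BRW,DW} its cost is the case $n=2$ of
\begin{equation}\label{eq:intro}
\E(u)=\int_{J_u}\tau([u])\dd\hd^{n-1}+\tau'(0)\,|\tilde Du|(\Omega).
\end{equation}
Here $J_u$ is the jump set, $[u]$ the jump height, and $\tilde Du$ the diffuse part of $Du$, that is, the sum of its absolutely continuous and its Cantor part.
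For $n\geq3$ the functional describes branching hypersurfaces with real multiplicities.
It also serves as a nonconvex regularizer in image restoration \cite{HVW} and arises as a limit of grain boundary energies \cite{GKKOS}.
In all these models, concavity is expected to concentrate $Du$ on the jump set.

If $\tau'(0)=\infty$, this holds for every image of finite cost.
If $\tau'(0)<\infty$, smooth images have finite cost, and concentration can only result from minimality.
It need not occur: Dirks and Wirth \cite[\S\,2.3]{DW} calibrated an affine image in the plane for certain strictly concave $\tau$.
This raises the question of how much concavity is needed to rule out a diffuse part.
We show that the relevant quantity is the order to which $\tau'(0)m-\tau(m)$ vanishes at zero, and that for power-like costs the critical order is three in every dimension.

\subsection{Existing results on diffuse parts}

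The condition $\tau'(0)=\infty$ underlies the closure theorem for special functions of bounded variation \cite[Thm.\,4.7]{AFP} and White's rectifiability theorem for flat chains \cite{White}.
Neither result uses minimality.
Hinterm\"uller, Valkonen and Wu \cite{HVW} point out that the common costs $m/(1+m)$ and $\log(1+m)$ violate this condition, so that finite cost does not force $\tilde Du=0$.

For minimizers with $\tau'(0)<\infty$, the closest results are one-dimensional.
Giga, Kubo, Kuroda, Okamoto and Sakakibara \cite{GKKOS} add a quadratic fidelity term with continuous data on an interval and assume $\tau(m_1)+\tau(m_2)-\tau(m_1+m_2)\geq cm_1m_2$ on bounded sets.
They prove that minimizers are piecewise constant with finitely many jumps, and they ask what happens in several dimensions; see also \cite{GKKS}.
For the related cohesive fracture energies, Dal Maso and Garroni \cite{DG} bound the gradient of local minimizers which are assumed to be smooth.
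In the opposite direction, the sufficient condition in \cite{DW} admits costs of the form $m-cm^3+O(m^5)$.
Its proof uses the calibration method of Alberti, Bouchitt\'e and Dal Maso \cite{ABD}.

\subsection{Contributions of this work}

Let $\tau$ be concave and strictly increasing with $\tau(0)=0$, normalize $\tau'(0)=1$, and set $\sigma(m)=m-\tau(m)$.
We study locally bounded local minimizers of
\begin{equation*}
\J(u)=\E(u)+\frac\Lambda2\int_\Omega(u-f)^2\dd x
\end{equation*}
on an open set $\Omega\subset\R^n$, $n\geq2$, where $\Lambda\geq0$ and $f$ is locally Lipschitz.
The choice $\Lambda=0$ gives the inpainting problem of \cite{DW}, and $\Lambda>0$ gives denoising.
We call $\sigma$ \emph{doubling} if $0<\sigma(2m)\leq C\sigma(m)$ for all small $m>0$.
\begin{itemize}
\item
If $\sigma$ is doubling and $\limsup_{m\to0}\sigma(m)/m^p>0$ for some $p<3$, then every such minimizer satisfies $\tilde Du=0$ (Theorem~\ref{thm:jump}).
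Consequently the denoising problem has a solution among pure jump functions, although this class is not closed under limits with bounded cost (Corollary~\ref{cor:existence}).
\item
If $\sigma$ is doubling and $\sigma(m)\geq cm^p$ near zero for some $p\geq3$, then $\tilde Du$ does not charge sets of Hausdorff dimension less than $n-1+\frac2{p-1}$ (Theorem~\ref{thm:dimension}).
\item
Both exponents are optimal.
If $\sigma(m)=O(m^3)$, every $C^2$ solution of $\dive\frac{\nabla u}{|\nabla u|}=\Lambda(u-f)$ with $\nabla u\neq0$ minimizes $\J$ in small balls.
If $\sigma(m)=O(m^p)$ with $p>3$ and $\Lambda=0$, there are continuous nonconstant minimizers whose derivative is carried by a set of dimension $n-1+\frac2{p-1}$ (Theorem~\ref{thm:calibration} and Example~\ref{ex:cantor}).
\end{itemize}

The exponent is easy to predict for a smooth minimizer with nonzero gradient.
The level sets belonging to an interval of length $m$ fill a layer of thickness about $m$.
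Bending them onto a single surface adds an area of order $m^2$ to each, so it costs $m^3$ in total, and it saves $\sigma(m)$.
The difficulty is that no smoothness is known.
The jump set might be dense, and a level set might run through jumps much higher than $m$.
Moving it forfeits a discount which can be far larger than the saving.

We overcome this by an argument across scales at a typical point of the diffuse part.
There, jumps cover only a small fraction of most nearby level sets.
Such level sets are uniformly close to graphs that almost solve a prescribed mean curvature equation, and the distance is small compared with the square root of the largest discount.
If a layer of level sets passes through a common jump point, Harnack's inequality forces the whole layer to be thin.
Merging it would then be profitable unless the discount of that jump is much smaller than the largest discount on the next larger scale.
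The obstructing jumps thus decay to infinite order, after which the prediction can be justified.

Several ingredients have familiar precedents.
Freezing the marginal cost on the jump set is the idea behind the urban planning formulation of branched transport in \cite{LSW}.
Comparing level sets through their curvature equations is standard for convex total variation \cite{CCN}.
The approximating graphs come from a penalized problem, as in the selection principle of \cite{CL}.
The merging estimate plays the role of the nondegeneracy lemma in \cite{AC}, and the iteration resembles the decay argument in \cite{DCL}.

Section~\ref{sec:levels} studies the level sets of minimizers.
Section~\ref{sec:exponent} contains the decay estimate, the main theorems and the calibrations.

\subsection{Preliminaries}

Throughout, $n\geq2$ and $d=n-1$.
We write $x=(x',x_n)$, denote open balls in $\R^n$ and $\R^d$ by $B_r(x)$ and $B'_r(x')$, omit the centre if it is the origin, and set $Z_r=B'_r\times(-1,1)$.
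The Lebesgue measure of a set $A$ is $|A|$, and $1_A$ is its characteristic function.
A set $E$ of finite perimeter has reduced boundary $\partial^*E$ and outer normal $\nu_E$, and $P(E;K)=\hd^d(\partial^*E\cap K)$.

For $u\in\BV(\Omega)$ we follow \cite{AFP}.
The approximate discontinuity set $S_u$ agrees with $J_u$ up to an $\hd^d$-null set.
The traces on $J_u$ are ordered so that $[u]=u^+-u^->0$.
We call $u$ a \emph{pure jump function} if $\tilde Du=0$.
The coarea formula gives
\begin{equation}\label{eq:coarea}
|Du|=\int_\R\hd^d\restr\partial^*\{u>s\}\dd s,
\qquad
|\tilde Du|=\int_\R\hd^d\restr(\partial^*\{u>s\}\setminus S_u)\dd s.
\end{equation}
We use the following classical results.
\begin{itemize}
\item[(R)]
There is $\eps_1(n)>0$ with the following property.
Suppose $P(F;B_7)\leq P(F';B_7)+2|F\sd F'|$ whenever $F\sd F'\Subset B_7$, and $|(F\sd\{x_n<0\})\cap B_7|\leq\eps_1$.
Then $F\cap Z_5$ is the subgraph of some $\varphi\in C^1(B'_5)$ with $|\varphi|,|\nabla\varphi|\leq\frac1{10}$ \cite[Ch.\,21 and 26]{Maggi}.
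\item[(H)]
A set other than $\R^n$ which locally minimizes perimeter in $\R^n$ and contains a half-space is a half-space \cite[Ch.\,17]{Giusti}.
\item[(S)]
A measurable set $T\subset\R^n$ has \emph{strong density} zero at almost every $x\notin T$.
That is, $|T\cap Q|/|Q|\to0$ for axis-parallel boxes $Q\ni x$ of arbitrary proportions as their diameter tends to zero \cite{JMZ}.
\item[(M)]
Let $A$ be a bounded, measurable, uniformly elliptic matrix field on $B'_3$, let $q$ be bounded, and let $\psi>0$ be Lipschitz.
If $\dive(A\nabla\psi)\leq q\psi$ weakly, then $\int_{B'_1}\psi\leq C\psi(0)$.
If equality holds, then $\sup_{B'_2}\psi\leq C\psi(0)$.
Here $C$ depends only on $n$ and the bounds on $A$ and $q$ \cite[Thm.\,8.18, Cor.\,8.21]{GT}.
\end{itemize}

\section{Level sets of minimizing images}\label{sec:levels}

After defining the functional, we derive an inequality which compares a minimizer with arbitrary modifications of its level sets.
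We then describe the level sets near a typical point of the diffuse part.

\subsection{The cost functional}

\begin{definition}[Cost and saving]\label{def:cost}
A \emph{cost} is a concave, strictly increasing function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau'(0)=1$.
Its \emph{saving} and \emph{relative saving} are
\begin{equation*}
\sigma(m)=m-\tau(m)\qquad\text{and}\qquad\beta(m)=\sigma(m)/m,\quad\beta(0)=0.
\end{equation*}
The saving is \emph{doubling} if there are $C,m_0>0$ with $0<\sigma(2m)\leq C\sigma(m)$ for $0<m\leq m_0$.
\end{definition}

Derivatives of $\tau$ and $\sigma$ are always taken from the right.
The function $\sigma$ is convex with $0\leq\sigma'<1$ and $\sigma'(m)\to0$ as $m\to0$, while $\beta$ is continuous and nondecreasing.

\begin{example}[Power-like savings]
If $\sigma(m)$ is comparable to $m^p$ near zero, then $\sigma$ is doubling.
The costs $m/(1+m)$ and $\log(1+m)$ have $p=2$, whereas $\arctan m$ and $\tanh m$ have $p=3$.
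Any $p>1$ is realized by $\tau(m)=m(1+m^{p-1})^{-1/(p-1)}$.
\end{example}

\begin{definition}[Local minimizer]\label{def:minimizer}
Let $\tau$ be a cost, $\Omega\subset\R^n$ open, $\Lambda\geq0$, and $f:\Omega\to\R$ locally Lipschitz.
For $K\subset\Omega$ set
\begin{equation*}
\E(u;K)=|Du|(K)-\int_{J_u\cap K}\sigma([u])\dd\hd^d,
\qquad
\J(u;K)=\E(u;K)+\frac\Lambda2\int_K(u-f)^2\dd x.
\end{equation*}
A \emph{local minimizer} is a function $u\in\BV_\loc(\Omega)\cap L^\infty_\loc(\Omega)$ such that $\J(u;K)\leq\J(v;K)$ for every compact $K\subset\Omega$ and every $v$ of the same class with $v=u$ outside $K$.
\end{definition}

This $\E$ is the functional \eqref{eq:intro}, and local boundedness is part of the definition.
From here until the end of Section~\ref{sec:merging} we fix a local minimizer $u$.
All assertions are local, so we shrink $\Omega$ and assume that $\Omega$ is bounded, $u\in\BV(\Omega)\cap L^\infty(\Omega)$, and $f$ is Lipschitz.

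\subsection{A comparison principle for level sets}

We set
\begin{equation*}
E_s=\{u>s\},\qquad g_s=\Lambda(s-f),\qquad
a=\begin{cases}\sigma'([u])&\text{on }J_u,\\0&\text{elsewhere.}\end{cases}
\end{equation*}
The function $a$ is the discount that a level set receives for running through an existing jump.
Since $u$ is bounded, $\sup a<1$.

\begin{lemma}[Comparison principle]\label{lem:comparison}
Let $I$ be a bounded interval and $K\subset\Omega$ compact.
Let $h_s:\Omega\to[0,1]$, $s\in I$, be jointly measurable with $h_s=1_{E_s}$ outside $K$ and $\int_I|Dh_s|(\Omega)\dd s<\infty$.
Let $\Sigma\subset K\setminus J_u$ be a possibly empty Borel set with $|Dh_s|\geq\hd^d\restr\Sigma$ for almost all $s\in I$.
Then
\begin{equation*}
\sigma(|I|)\,\hd^d(\Sigma)\leq\int_I\big(\PP_s(h_s)-\PP_s(1_{E_s})\big)\dd s,
\quad\text{where}\quad
\PP_s(h)=\int_K(1-a)\dd|Dh|+\int_Khg_s\dd x.
\end{equation*}
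\end{lemma}

\begin{proof}
Put $h_s=1_{E_s}$ for $s\notin I$, take a constant $s_*$ below $I$ and below the range of $u$, and define
\begin{equation*}
v=s_*+\int_{s_*}^\infty h_s\dd s,\qquad\mu=\int_\R|Dh_s|\dd s\geq|Dv|.
\end{equation*}
The measure $\mu$ vanishes on $\hd^d$-null sets.
Thus it has a density $\theta$ with respect to $\hd^d$ on $T=(J_u\cap K)\cup\Sigma$, and $\theta\geq|I|$ on $\Sigma$.
The diffuse part of $Dv$ does not charge $T$, and $\tau$ is increasing, so
\begin{equation*}
\E(v;K)\leq\mu(K\setminus T)+\int_T\tau(\theta)\dd\hd^d=\mu(K)-\int_T\sigma(\theta)\dd\hd^d.
\end{equation*}
By convexity, $\sigma(\theta)\geq\sigma([u])+a(\theta-[u])$ on $J_u$.
Hence
\begin{equation*}
\E(v;K)-\E(u;K)\leq\int_K(1-a)\dd\mu-\int_K(1-a)\dd|Du|-\sigma(|I|)\hd^d(\Sigma).
\end{equation*}
Since $g_s(x)$ is nondecreasing in $s$ and $0\leq h_s\leq1$, we also have $\int_{s_*}^{v(x)}g_s(x)\dd s\leq\int_{s_*}^\infty h_s(x)g_s(x)\dd s$.
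Therefore
\begin{equation*}
\tfrac\Lambda2(v-f)^2-\tfrac\Lambda2(u-f)^2\leq\int_I(h_s-1_{E_s})g_s\dd s.
\end{equation*}
Integrate this over $K$, add the previous estimate, and use \eqref{eq:coarea} and $\J(v;K)\geq\J(u;K)$.
\end{proof}

The modified level sets need not be nested.
We may therefore move one layer of them without displacing the others.

\begin{lemma}[Almost minimality of level sets]\label{lem:almost}
For almost every $s$, the set $E=E_s$ has finite perimeter and satisfies, with $g=g_s$,
\begin{equation}\label{eq:Q}
P(E;K)\leq P(F;K)+\int(1_F-1_E)g\dd x+\int_{\partial^*E\cap K}a\dd\hd^d
\end{equation}
for all compact $K\subset\Omega$ and all sets $F$ of finite perimeter with $F\sd E\subset K$.
\end{lemma}

\begin{proof}
Apply Lebesgue's differentiation theorem to a countable dense family of test functions.
For almost every $s$, the averages of the measures $(1-a)|D1_{E_{s'}}|$ over $s'\in(s,s+\eps)$ then converge weakly-* to $(1-a)|D1_{E_s}|$ as $\eps\to0$.
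Fix such an $s$, let $F$ and $K$ be given, and let $\zeta\in C_c^\infty(\Omega;[0,1])$ equal one near $K$.
We use Lemma~\ref{lem:comparison} on the support of $\zeta$, with $\Sigma=\emptyset$ and $h_{s'}=\zeta1_F+(1-\zeta)1_{E_{s'}}$.
It shows that
\begin{equation*}
\int\zeta\dd|D1_F|-\int\zeta(1-a)\dd|D1_{E_{s'}}|+\int|\nabla\zeta|\,|1_{E_s}-1_{E_{s'}}|\dd x+\int\zeta(1_F-1_{E_{s'}})g_{s'}\dd x
\end{equation*}
has nonnegative average over $s'\in(s,s+\eps)$.
We have $E_{s'}\uparrow E_s$ as $s'\downarrow s$.
Letting first $\eps\to0$ and then $\zeta\downarrow1_K$ yields \eqref{eq:Q}.
\end{proof}

We call these levels $s$ \emph{regular}.
Any set satisfying \eqref{eq:Q} will be identified with its set of density points.
Comparison with $E\setminus B_r(x)$ and $E\cup B_r(x)$ and the isoperimetric inequality give the usual density estimates (as in \cite[Thm.\,21.11]{Maggi}): for $B_r(x)\Subset\Omega$ with $r\leq r_0$,
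\begin{equation}\label{eq:density}
P(E;B_r(x))\leq Cr^d,\qquad
|B_r(x)\cap E|\geq cr^n\text{ if }x\in\overline E,\qquad
|B_r(x)\setminus E|\geq cr^n\text{ if }x\notin E.
\end{equation}
The constants depend only on $n$, on a bound for $|g|$, and on an upper bound less than one for $a$ on $\partial^*E$.
In particular $E$ is open, its boundary $\partial E$ in $\Omega$ is its essential boundary, and $\hd^d(\partial E\setminus\partial^*E)=0$.

\subsection{Typical points of the diffuse part}

For a regular level $s_0$ and a point $x_0\in\partial^*E_{s_0}\setminus S_u$ we write $\nu_0=\nu_{E_{s_0}}(x_0)$ and
\begin{equation*}
\omega(R)=\|u-s_0\|_{L^\infty(B_R(x_0))},\qquad
\vartheta(R)=\sup_{m>0}\frac1{mR^d}\int_{s_0-m}^{s_0+m}P\big(E_s;J_u\cap B_R(x_0)\big)\dd s.
\end{equation*}
Since $E_{s_0}$ has density $\frac12$ at $x_0$, the approximate limit of $u$ at $x_0$ is $s_0$.
The quantity $\vartheta(R)$ bounds the fraction of any layer of levels around $s_0$ that is covered by jumps.
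We will need it for layers whose height $m$ is unrelated to $R$.

\begin{lemma}[Typical points]\label{lem:typical}
For almost every $s_0$ and $\hd^d$-almost every $x_0\in\partial^*E_{s_0}\setminus S_u$ the following hold.
\begin{enumerate}
\item[(i)] $\omega(R)\to0$ as $R\to0$.
\item[(ii)] Let $R_k\to0$ and let $s_k$ be regular levels with $\dist(x_0,\partial E_{s_k})=O(R_k)$.
Along a subsequence, $(E_{s_k}-x_0)/R_k$ converges in $L^1_\loc$ to a half-space with outer normal $\nu_0$.
The boundaries converge locally in the Hausdorff sense, and the perimeter measures converge weakly-*.
\item[(iii)] $\vartheta(R)\to0$ as $R\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For regular $s>s_0$ the set $E_s$ has density zero at $x_0$.
By \eqref{eq:density} we have $x_0\notin\overline{E_s}$, so $u\leq s$ near $x_0$.
Levels $s<s_0$ are treated in the same way.

(ii) By (i), $\sup_{B_R(x_0)}a\to0$ as $R\to0$.
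Rescaling multiplies $g_{s_k}$ by $R_k$, and the rescaled perimeters are locally bounded by \eqref{eq:density}.
Thus the last two terms of the rescaled inequality \eqref{eq:Q} tend to zero, uniformly over all competitors in a fixed ball.
The standard cut-and-paste argument \cite[proof of Thm.\,21.14]{Maggi} shows that a subsequence converges to a local minimizer of perimeter in $\R^n$, with convergence of the perimeter measures.
By \eqref{eq:density} the boundaries converge too, so the limit has nonempty boundary.
Each $E_{s_k}$ contains or is contained in $E_{s_0}$, whose blow-up is $\{x\cdot\nu_0<0\}$.
Now apply (H) to the limit or to its complement.

(iii) Let $e\in\{\pm e_1,\ldots,\pm e_n\}$ and let $\pi$ be the orthogonal projection onto $e^\perp$.
For a ball $B\subset\Omega$ with rational centre and radius, the set
\begin{equation*}
T^B=\{(\pi x,s)\,|\,x\in J_u\cap B,\ u^-(x)<s<u^+(x)\}\subset e^\perp\times\R
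\end{equation*}
is analytic and hence measurable.
By (S) there is a null set $N$ such that each $T^B$ has strong density zero at all points outside $T^B\cup N$.
For almost every regular $s_0$ and almost every $y\in e^\perp$, we have $(y,s_0)\notin N$ and the set $\pi^{-1}(y)\cap\partial E_{s_0}$ is finite.
By the area formula, $\hd^d$-almost every $x_0\in\partial^*E_{s_0}$ with $\nu_0\cdot e>0$ projects onto such a point $y$.
It suffices to treat these $x_0$, for each of the finitely many $e$.

Choose $B\ni x_0$ containing no other point of $\pi^{-1}(y)\cap\partial E_{s_0}$.
A jump point with $u^-<s_0<u^+$ belongs to $\partial E_{s_0}$, and $x_0\notin S_u$.
Hence $(y,s_0)\notin T^B$.
For $Y_s=\{y'\in\pi(B_R(x_0))\,|\,(y',s)\in T^B\}$ we therefore have
\begin{equation}\label{eq:saks}
\int_{s_0-m}^{s_0+m}|Y_s|\dd s=o(mR^d)\qquad\text{as }(m,R)\to(0,0).
\end{equation}

It remains to pass from the projection to the surface.
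By (ii),
\begin{equation*}
\int_{\partial^*E_s\cap B_R(x_0)}|\nu_{E_s}-\nu_0|\dd\hd^d=o(R^d)
\end{equation*}
uniformly in regular $s$.
On almost every chord of $B_R(x_0)$ parallel to $e$, the signed jumps of $1_{E_s}$ add up to at most one in modulus.
By slicing, the integral of $\nu_{E_s}\cdot e$ over $\partial^*E_s\cap B_R(x_0)\cap\pi^{-1}(Y)$ is thus at most $|Y|$ for every Borel set $Y$.
Take $Y\supset Y_s$ with $|Y|=|Y_s|$.
For almost every $s$ we have $u^-<s<u^+$ at $\hd^d$-almost every point of $\partial^*E_s\cap J_u$.
Once $B_R(x_0)\subset B$, it follows that
\begin{equation*}
(\nu_0\cdot e)\,P\big(E_s;J_u\cap B_R(x_0)\big)\leq|Y_s|+o(R^d).
\end{equation*}
Only levels with $|s-s_0|\leq\omega(R)$ contribute to $\vartheta(R)$, so the supremum may be restricted to $m\leq\omega(R)$.
The claim follows from (i) and \eqref{eq:saks}.
\end{proof}

Points $x_0$ with these three properties will be called \emph{typical}.

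\section{The critical exponent}\label{sec:exponent}

We first approximate a single level set by a graph and then use two such graphs to merge the layer between them.
This yields the main theorems in Section~\ref{sec:main}.
Their optimality is shown in Section~\ref{sec:calibration}.

\subsection{Approximation of a level set by a graph}

To a function $\varphi\in C^1(B'_5)$ we associate the height $t$, the unit vector field $z$ and the excess $X$,
\begin{equation*}
t(x)=x_n-\varphi(x'),\qquad z=\frac{\nabla t}{|\nabla t|},\qquad
X(E;K)=\frac12\int_{\partial^*E\cap K}|\nu_E-z|^2\dd\hd^d.
\end{equation*}
Suppose that the distributional divergence of $z$ is bounded and that $F\sd E\subset K$ for a compact set $K\subset Z_5$.
Since $\frac12|\nu_E-z|^2=1-z\cdot\nu_E$, the divergence theorem gives
\begin{equation}\label{eq:excess}
P(F;K)-P(E;K)+\int(1_F-1_E)g\dd x=X(F;K)-X(E;K)+\int(1_F-1_E)(\dive z+g)\dd x.
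\end{equation}

The next statement would be of no use to us with a power of $\delta$ smaller than $\frac12$, or without a factor that vanishes with $\eps$.

\begin{proposition}[Uniform approximation]\label{prop:graph}
There are $\eps_0\in(0,\frac12)$ and $C_0\geq1$, depending only on $n$, with the following property.
Let $g$ be $1$-Lipschitz with $|g|\leq1$, let $a\geq0$ be a Borel function, and let $E$ satisfy \eqref{eq:Q} in $B_8$.
Assume for some $\eps,\delta\in(0,\eps_0]$ that
\begin{equation*}
a\leq\delta\text{ on }\partial^*E\cap B_8,\qquad
\int_{\partial^*E\cap B_8}a\dd\hd^d\leq\eps\delta,\qquad
|(E\sd\{x_n<0\})\cap B_8|\leq\eps_0,
\end{equation*}
and set $\kappa=C_0\,\eps^{1/(2n)}\sqrt\delta$.
Then there is $\varphi\in C^1(B'_5)$ with $|\varphi|,|\nabla\varphi|\leq\frac1{10}$ such that
\begin{equation*}
|\dive z+g(x',\varphi(x'))|\leq\kappa\quad\text{in }Z_5,
\qquad
\{t<-\kappa\}\subset E\subset\{t\leq\kappa\}\quad\text{in }Z_3.
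\end{equation*}
\end{proposition}

\begin{proof}
Constants in this proof depend only on $n$.

\emph{Step 1: construction of the graph.}
Let $\lambda=\sqrt{\eps\delta}$ and let $F_0$ minimize
\begin{equation*}
P(F;\overline{B_7})+\int(1_F-1_E)g\dd x+\lambda|F\sd E|
\end{equation*}
among all $F$ with $F\sd E\subset\overline{B_7}$.
Comparing $F_0$ with $E$ and using \eqref{eq:Q} gives $\lambda|F_0\sd E|\leq\eps\delta$, that is, $|F_0\sd E|\leq\lambda$.
For $2\eps_0\leq\eps_1$ we may apply (R), so $F_0\cap Z_5$ is the subgraph of a function $\varphi$ with the stated bounds.
Vertical variations of this graph yield $|\dive z+g(x',\varphi(x'))|\leq\lambda\leq\kappa$.
Thus
\begin{equation}\label{eq:lambda}
|\dive z+g|\leq\lambda+|t|\quad\text{in }Z_5,\qquad|(E\sd\{t<0\})\cap Z_5|\leq\lambda.
\end{equation}
By \eqref{eq:density}, for small $\eps_0$ we also have $\{x_n<-\frac1{10}\}\subset E\subset\{x_n\leq\frac1{10}\}$ in $Z_5$.
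In particular $t\leq\frac15$ on $\overline E\cap Z_5$.

\emph{Step 2: localization.}
We prove the upper inclusion.
The lower one follows in the same way after passing to complements and reflecting $x_n$.
We may assume that $(4-|x'|)^d\,t(x)$ has a positive maximum on $\overline E\cap Z_4$, say at $y$.
Put $h=t(y)$ and $\rho=\frac12(4-|y'|)\leq2$.
It suffices to show
\begin{equation}\label{eq:goal}
\rho^dh\leq C\eps^{1/(2n)}\sqrt\delta.
\end{equation}
The ball $B_{h/2}(y)$ lies in $Z_5\cap\{t>0\}$, so $h^n\leq C\lambda$ by \eqref{eq:density} and \eqref{eq:lambda}.
This proves \eqref{eq:goal} if $h\geq\rho$, and we assume $h<\rho$ from now on.

In the cylinder $Z=\overline{B'_\rho(y')}\times(-1,1)$ we have $t\leq2^dh$ on $\overline E$, by the choice of $y$.
For $k>0$ define
\begin{gather*}
\hat t(x)=t(x)-2^dh\,|x'-y'|^2/\rho^2,\qquad K_k=\overline E\cap Z\cap\{\hat t\geq k\},\\
Y_k=\{x'\,|\,x\in E\cap Z,\ \hat t(x)=k\}\subset\R^d.
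\end{gather*}
The set $K_k$ is compact and lies in the interior of $Z$.
On $Z$ we have $|\nabla\hat t-\nabla t|\leq Ch/\rho\leq C$.

\emph{Step 3: excess of the caps $K_k$.}
We use the competitor $F=E\setminus K_k$.
For almost every $k$, the set $\partial^*F\cap K_k$ is, up to a null set, the part of the graph $\{\hat t=k\}$ over $Y_k$, and its normal is $\nabla\hat t/|\nabla\hat t|$.
Hence
\begin{equation*}
P(F;K_k)\leq C|Y_k|,\qquad X(F;K_k)\leq C(h/\rho)^2|Y_k|.
\end{equation*}
Every vertical line which meets $K_k$ also meets $\partial E\cap K_k$, so $|K_k|\leq\min\{2^dh,\frac15\}\,P(E;K_k)$.
Since $\delta\leq\frac12$ and $|g|\leq1$, inequality \eqref{eq:Q} first gives $P(E;K_k)\leq C|Y_k|$.
Combining \eqref{eq:Q} with \eqref{eq:excess} and \eqref{eq:lambda} then gives
\begin{equation*}
X(E;K_k)\leq X(F;K_k)+(\lambda+2^dh)|K_k|+\delta P(E;K_k)\leq C\xi^2|Y_k|,
\qquad\xi=\sqrt\delta+h/\rho.
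\end{equation*}

\emph{Step 4: a differential inequality.}
Let $W(k)=\int_k^\infty P(Y_l;\R^d)\dd l$, where the perimeter is taken in $\R^d$.
The sets $Y_l$ are the horizontal slices of $E\cap Z$ after the volume-preserving shear $x\mapsto(x',\hat t(x))$.
Write $\nu_E=(\nu',\nu_n)$.
The slicing formula for perimeters \cite[Thm.\,18.11]{Maggi} shows, for almost every $k$,
\begin{equation*}
W(k)=\int_{\partial^*E\cap K_k}|\nu'-\nu_n\nabla_{x'}\hat t|\dd\hd^d
\leq C\int_{\partial^*E\cap K_k}\Big(|\nu_E-z|+\frac h\rho\Big)\dd\hd^d\leq C\xi|Y_k|.
\end{equation*}
Here we used $z'=z_n\nabla_{x'}t$, the Cauchy--Schwarz inequality and Step~3.
As $y\in\overline E$ and $\hat t(y)=h$, we have $W>0$ on $(0,h)$, and so $|Y_k|>0$ for almost every $k\in(0,h)$.
The isoperimetric inequality, which for $d=1$ reads $P(Y_k;\R)\geq2$, now yields
\begin{equation*}
-W'(k)\geq c|Y_k|^{1-1/d}\geq c\,(W(k)/\xi)^{1-1/d}.
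\end{equation*}
Integrating the resulting bound for $(W^{1/d})'$ from $k$ to $h$, we find
\begin{equation*}
h-k\leq C\xi^{1-1/d}W(k)^{1/d}\leq C\xi|Y_k|^{1/d}\qquad\text{for almost every }k\in(0,h).
\end{equation*}
By \eqref{eq:lambda} we have $\int_0^h|Y_k|\dd k\leq\lambda$, so we can choose $k<h/2$ with $|Y_k|\leq2\lambda/h$.
We conclude $h^n\leq C\xi^d\lambda$.
If $h/\rho\geq\sqrt\delta$, this gives $\rho^dh\leq C\lambda$.
Otherwise it gives $h^n\leq C\delta^{n/2}\sqrt\eps$.
In both cases \eqref{eq:goal} follows.
\end{proof}

\subsection{Merging a layer of level sets}\label{sec:merging}

Fix a typical point $x_0$ with level $s_0$.
The jumps that matter are those whose distance from $s_0$, measured in the range of $u$, is at most their height.
We therefore define, with $\sup\emptyset=0$,
\begin{equation*}
j(R)=\sup\big\{[u](x)\,\big|\,x\in J_u\cap B_R(x_0),\ \dist(s_0,[u^-(x),u^+(x)])\leq[u](x)\big\}.
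\end{equation*}
This function is nondecreasing and satisfies $j(R)\leq2\omega(R)$.

\begin{proposition}[Merging estimate]\label{prop:merge}
Let $\sigma$ be doubling and $x_0$ typical.
There are $c_1,C_1>0$ and a function $\eta$ with $\eta(R)\to0$ as $R\to0$ such that the following holds for all small $R$.
Let $y\in B_R(x_0)$ and $0\leq r\leq c_1R$, and let $I$ be a nonempty open interval of length $m\geq\dist(s_0,I)$.
If $\dist(y,\partial E_s)\leq r$ for all regular $s\in I$, then
\begin{equation}\label{eq:merge}
\beta(m)\leq C_1\frac{r^2}{R^2}+\eta(R)\,\beta(j(9R)).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.}
We take $c_1<1$.
Then $m\leq2\omega(2R)$, so $m$ is small when $R$ is.
Also $I\subset[s_0-2m,s_0+2m]$.
If $s\in I$ and $x\in\partial^*E_s\cap J_u\cap B_{9R}(x_0)$, then $s\in[u^-(x),u^+(x)]$.
Hence either $[u](x)\leq2m$, or $x$ is counted in $j(9R)$.
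For all $s\in I$ we thus have
\begin{equation*}
a\leq\delta:=\sigma'\big(2\max\{m,j(9R)\}\big)\qquad\text{on }\partial^*E_s\cap B_{9R}(x_0).
\end{equation*}

Move $y$ to the origin, rotate $\nu_0$ to $e_n$, and rescale lengths by $1/R$, leaving the values of $u$ unchanged.
The new function is a local minimizer with $\Lambda$ replaced by $R\Lambda$.
We keep the notation $u$, $E_s$, $g_s$, $a$.
With $\eps=6\cdot9^d\,\vartheta(9R)+R$ we have
\begin{equation}\label{eq:fraction}
\int_IP(E_s;J_u\cap B_8)\dd s\leq\eps m/3.
\end{equation}
Both $\eps$ and $\delta$ are positive and tend to zero with $R$, uniformly in $y$, $r$ and $I$.
For small $R$ the functions $g_s$, $s\in I$, are $1$-Lipschitz and bounded by one.
If $c_1$ and $R$ are small, Lemma~\ref{lem:typical}(ii) shows $|(E_s\sd\{x_n<0\})\cap B_8|\leq\eps_0$ for all regular $s\in I$.

By \eqref{eq:fraction} there are regular levels $s_1$ in the lower third and $s_2$ in the upper third of $I$ with $P(E_{s_i};J_u\cap B_8)\leq\eps$.
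Proposition~\ref{prop:graph} applies to both sets.
It provides functions $\varphi_1,\varphi_2$ with the common error $\kappa=C_0\eps^{1/(2n)}\sqrt\delta$.

\emph{Step 2: the layer is thin.}
Since $E_{s_2}\subset E_{s_1}$, the function $\psi=\varphi_1-\varphi_2+3\kappa$ satisfies $\psi\geq\kappa$ on $B'_3$.
Both boundaries come within distance $r/R$ of the origin, so
\begin{equation*}
\psi(0)\leq5\kappa+4r/R.
\end{equation*}
The curvature bound in Proposition~\ref{prop:graph} reads
\begin{equation*}
\Big|\dive\frac{\nabla\varphi_i}{\sqrt{1+|\nabla\varphi_i|^2}}-g_{s_i}(x',\varphi_i)\Big|\leq\kappa.
\end{equation*}
The difference $b=g_{s_2}-g_{s_1}$ is a nonnegative constant, and $2\kappa+|\varphi_1-\varphi_2|\leq6\psi$.
Subtracting the two equations therefore gives
\begin{equation}\label{eq:linear}
\dive(A\nabla\psi)=q\psi-b\quad\text{in }B'_3,\qquad|q|\leq6,
\end{equation}
where $A$ is symmetric, bounded and uniformly elliptic with absolute constants.
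By (M) we have $\int_{B'_1}\psi\leq C\psi(0)$.
Fix a nonnegative $\zeta\in C_c^\infty(B'_1)$ with unit integral.
Testing \eqref{eq:linear} with $\zeta^2/\psi$ yields
\begin{equation*}
b\int\frac{\zeta^2}\psi\dd x'\leq\int\big(A\nabla\zeta\cdot\nabla\zeta+6\zeta^2\big)\dd x'\leq C.
\end{equation*}
Since $1\leq\int\zeta^2/\psi\cdot\int_{B'_1}\psi$, we obtain $b\leq C\psi(0)$.
By \eqref{eq:linear}, the function $\psi+b$ solves a homogeneous equation as in (M), with a zeroth order coefficient bounded by $6$.
Consequently
\begin{equation*}
\sup_{B'_2}(\psi+b)\leq H:=C(\kappa+r/R),
\end{equation*}
with $C$ depending only on $n$.
Note that $\kappa\leq H$, and that $H\leq\frac1{10}$ for small $c_1$ and $R$.
Let $t$, $z$ and $X$ belong to $\varphi_1$.
For all $s\in(s_1,s_2)$ we have shown
\begin{equation}\label{eq:trapped}
\{t<-H\}\subset E_s\subset\{t\leq H\}\quad\text{and}\quad|\dive z+g_s|\leq2H+|t|\qquad\text{in }Z_2.
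\end{equation}

\emph{Step 3: the competitor.}
Let $\chi\in C^1(\R^d;[0,1])$ vanish on $B'_1$ and equal one outside $B'_{3/2}$.
Choose $k\in(0,H)$ with $\hd^d(J_u\cap Z_2\cap\{t=k\})=0$, and let $G^\pm=\{x\in Z_2\,|\,t(x)<k\pm3H\chi(x')\}$.
For $s\in(s_1,s_2)$ define
\begin{equation*}
F_s=(E_s\cap G^+)\cup G^-\text{ in }Z_2,\qquad F_s=E_s\text{ elsewhere}.
\end{equation*}
By \eqref{eq:trapped}, $F_s\sd E_s$ is contained in $K=\{|x'|\leq\frac32,\ |t|\leq H\}$, and $|K|\leq CH$.
In $Z_1$ all the sets $F_s$ equal $\{t<k\}$.
Almost every point of $\partial^*F_s\cap K$ lies on the reduced boundary of $E_s$, $G^+$ or $G^-$ with the same outer normal \cite[Thm.\,16.3]{Maggi}.
The normals of $G^\pm$ differ from $z$ by at most $CH$, so $X(F_s;K)\leq X(E_s;K)+CH^2$.
Together with \eqref{eq:excess} and \eqref{eq:trapped} this gives, for almost every $s\in(s_1,s_2)$,
\begin{equation*}
\PP_s(1_{F_s})-\PP_s(1_{E_s})\leq CH^2+\delta\,P(E_s;J_u\cap B_8).
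\end{equation*}
Apply Lemma~\ref{lem:comparison} on $(s_1,s_2)$ with $\Sigma=(Z_1\cap\{t=k\})\setminus J_u$.
Using \eqref{eq:fraction}, we obtain
\begin{equation*}
\sigma(m/3)\leq\sigma(s_2-s_1)\leq Cm(H^2+\eps\delta)\leq Cm\big(r^2/R^2+\eps^{1/n}\delta\big).
\end{equation*}

\emph{Step 4: doubling.}
For small $m$ and $M$, doubling gives $\sigma(m)\leq C\sigma(m/3)$ and $\sigma'(2M)\leq\sigma(4M)/(2M)\leq C\beta(M)$.
Hence
\begin{equation*}
\beta(m)\leq Cr^2/R^2+C\eps^{1/n}\big(\beta(m)+\beta(j(9R))\big).
\end{equation*}
For small $R$ the term with $\beta(m)$ on the right can be absorbed.
This proves \eqref{eq:merge} with $\eta(R)=C\eps^{1/n}$.
\end{proof}

\subsection{Absence and dimension of the diffuse part}\label{sec:main}

We use the merging estimate twice: first for the level sets through a jump point, and then for the level sets through a small ball.

\begin{theorem}[Oscillation at diffuse points]\label{thm:oscillation}
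Let $\tau$ be a cost with doubling saving and $u$ a local minimizer.
For $|\tilde Du|$-almost every $x_0$, the oscillation $\omega(r)=\|u-u(x_0)\|_{L^\infty(B_r(x_0))}$ about the approximate limit $u(x_0)$ tends to zero as $r\to0$ and satisfies
\begin{equation*}
\beta(\omega(r))=O(r^\alpha)\quad\text{for every }\alpha\in(0,2),
\qquad
|Du|(B_r(x_0))=O\big(r^{n-1}\omega(r)\big).
\end{equation*}
\end{theorem}

\begin{proof}
The points with these properties form a Borel set.
By \eqref{eq:coarea} and Lemma~\ref{lem:typical} it therefore suffices to consider a typical point $x_0$.
The bound on $|Du|(B_r(x_0))$ follows from \eqref{eq:coarea} and \eqref{eq:density}.

Let $y$ be a jump point counted in $j(R)$, and let $I=(u^-(y),u^+(y))$.
For $s\in I$ the set $E_s$ has density $\frac12$ at $y$, so Proposition~\ref{prop:merge} applies with $r=0$.
Taking the supremum over $y$ gives
\begin{equation*}
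\beta(j(R))\leq\eta(R)\,\beta(j(9R))
\end{equation*}
for all small $R$.
For any $N$ we eventually have $\eta(R)\leq9^{-N}$.
Iteration thus yields
\begin{equation}\label{eq:infinite}
\beta(j(R))=O(R^N)\qquad\text{for every }N.
\end{equation}

Now let $r$ be small and $m=\omega(r)$, which is positive since $x_0\in\partial^*E_{s_0}$.
Suppose that the essential supremum of $u$ on $B_r(x_0)$ is $s_0+m$, and put $I=(s_0,s_0+m)$.
Otherwise the essential infimum is $s_0-m$, and we put $I=(s_0-m,s_0)$.
For $s\in I$, both $E_s$ and its complement have positive measure in $B_r(x_0)$, so $\partial E_s$ meets this ball.
Proposition~\ref{prop:merge} with $y=x_0$ and $R=r^{1-\alpha/2}$ gives
\begin{equation*}
\beta(\omega(r))\leq C_1r^\alpha+\eta(R)\beta(j(9R)).
\end{equation*}
By \eqref{eq:infinite} the last term is $O(r^\alpha)$ as well.
\end{proof}

\begin{theorem}[Pure jump minimizers below the exponent three]\label{thm:jump}
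Let $n\geq2$, and let $\tau$ be a cost whose saving is doubling and satisfies
\begin{equation*}
\limsup_{m\to0}\frac{\sigma(m)}{m^p}>0\qquad\text{for some }p<3.
\end{equation*}
Then every local minimizer in the sense of Definition~\ref{def:minimizer} is a pure jump function.
\end{theorem}

\begin{proof}
Suppose $\tilde Du\neq0$.
By the Besicovitch differentiation theorem, $\liminf_{r\to0}r^{-n}|Du|(B_r(x_0))>0$ for $|Du|$-almost every $x_0$.
Choose such a point at which Theorem~\ref{thm:oscillation} also holds.
Then $\omega(r)\geq cr$ for some $c>0$ and all small $r$, and hence $\beta(cr)=O(r^\alpha)$ for every $\alpha\in(0,2)$.
This means $\sigma(m)=O(m^{1+\alpha})$, which contradicts the assumption once $1+\alpha>p$.
\end{proof}

\begin{corollary}[Existence among pure jump functions]\label{cor:existence}
Let $\tau$ be as in Theorem~\ref{thm:jump}, $\Omega$ a bounded Lipschitz domain, $\Lambda>0$, and $f$ bounded and locally Lipschitz.
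Then
\begin{equation*}
\int_{J_u}\tau([u])\dd\hd^{n-1}+\frac\Lambda2\int_\Omega(u-f)^2\dd x
\end{equation*}
attains its minimum among the pure jump functions in $\BV(\Omega)$.
\end{corollary}

\begin{proof}
The functional $\J(\cdot\,;\Omega)$ has a minimizer in $\BV(\Omega)$ \cite[Thm.\,2.2]{GKKOS}.
Truncation at $\pm\|f\|_{L^\infty}$ does not increase $\J$, so we may take the minimizer bounded.
By Theorem~\ref{thm:jump} it is a pure jump function, and on such functions $\J$ equals the displayed functional.
\end{proof}

\begin{theorem}[Dimension of the diffuse part]\label{thm:dimension}
Let $\tau$ be a cost whose saving is doubling and satisfies $\sigma(m)\geq cm^p$ near zero, where $c>0$ and $p\geq3$.
If $u$ is a local minimizer, then $|\tilde Du|$ vanishes on every Borel set of Hausdorff dimension less than $n-1+\frac2{p-1}$.
\end{theorem}

\begin{proof}
Let $0<\gamma<\frac2{p-1}$.
At $|\tilde Du|$-almost every $x_0$, Theorem~\ref{thm:oscillation} gives $\omega(r)=O(r^\gamma)$ and thus $|Du|(B_r(x_0))=O(r^{n-1+\gamma})$.
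By the density theorem \cite[Thm.\,2.56]{AFP}, $|\tilde Du|$ vanishes on all $\hd^{n-1+\gamma}$-null sets.
\end{proof}

\subsection{Calibrations for diffuse minimizers}\label{sec:calibration}

We now show that the exponents cannot be improved.
As in \cite{ABD,DW}, we construct a vector field which depends on the point and on the level.
It is the unit normal field of the level sets plus a divergence-free correction which makes its averages over intervals of levels strictly shorter than one.

\begin{theorem}[Diffuse minimizers from the exponent three on]\label{thm:calibration}
Let $\tau$ be a cost with $\sigma(m)=O(m^p)$ as $m\to0$ for some $p\geq3$.
Let $w$ be of class $C^2$ near $x_0$ with $\nabla w(x_0)\neq0$, and let $\Phi:\R\to\R$ be nondecreasing and locally H\"older continuous with exponent $\frac2{p-1}$.
Suppose that $u=\Phi\circ w$ satisfies
\begin{equation*}
\dive\frac{\nabla w}{|\nabla w|}=\Lambda(u-f)\qquad\text{near }x_0.
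\end{equation*}
Then $u$ is a local minimizer in $B_\rho(x_0)$ for all small $\rho$.
\end{theorem}

\begin{proof}
Put $z=\nabla w/|\nabla w|$ and $B=B_\rho(x_0)$, and choose coordinates with $x_0=0$ and $z(0)=e_n$.
Constants below do not depend on $\rho$.
Let $[s_-,s_+]=u(\overline B)$, and let $v$ be a competitor with $\{v\neq u\}\Subset B$.

We first reduce to the case $s_-\leq v\leq s_+$.
Let $L$ bound $|u|$ and $|f|$ near $x_0$.
Truncation at $\pm L$ does not increase $\J$, so assume $|v|\leq L$.
Let $\hat v$ be the truncation of $v$ at $s_\pm$.
By concavity of $\tau$, the coarea formula and Poincar\'e's inequality,
\begin{equation*}
\E(v;B)-\E(\hat v;B)\geq\tau'(2L)\,|D(v-\hat v)|(B)\geq\frac c\rho\,\|v-\hat v\|_{L^1}.
\end{equation*}
The fidelity terms differ by at most $2L\Lambda\|v-\hat v\|_{L^1}$.
For small $\rho$ we may thus replace $v$ by $\hat v$.

For $s\in(s_-,s_+)$ let $y(s)=\max\Phi^{-1}(s)$.
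Then $y(s)\in w(\overline B)$ and $\{u>s\}=\{w>y(s)\}$.
With a constant $M>0$ to be chosen, define
\begin{equation*}
\phi(x,s)=z+M\Big[x_1\,(w-y(s))\,(\partial_nw\,e_1-\partial_1w\,e_n)-\tfrac12(w-y(s))^2e_n\Big].
\end{equation*}
The bracket equals $\partial_nQ\,e_1-\partial_1Q\,e_n$ for $Q=\frac12x_1(w-y(s))^2$, so $\dive_x\phi=\dive z$.
Moreover $\phi=z$ on $\{w=y(s)\}$.

Fix $x\in B$ and an interval $I\subset(s_-,s_+)$.
Let $\bar\phi$ and $q$ be the averages of $\phi(x,s)$ and $(w(x)-y(s))^2$ over $s\in I$.
We have $q\leq C\rho^2$, and $\partial_nw\,e_1-\partial_1w\,e_n$ is orthogonal to $z$.
If $\rho$ is small in terms of $M$, then
\begin{equation*}
|\bar\phi|^2\leq1-Mz_nq+CM^2\rho^2q\leq1-\tfrac12Mq,
\qquad\text{hence}\qquad|\bar\phi|\leq1-\tfrac14Mq.
\end{equation*}
The same computation for a single level shows $|\phi|\leq1$.
The H\"older continuity of $\Phi$ gives $|y(s)-y(s')|^2\geq c|s-s'|^{p-1}$, and therefore
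\begin{equation*}
q\geq\frac1{2|I|^2}\int_I\int_I|y(s)-y(s')|^2\dd s\dd s'\geq c|I|^{p-1}.
\end{equation*}
Choosing first $M$ large and then $\rho$ small, we obtain $|\int_I\phi(x,s)\dd s|\leq|I|-\sigma(|I|)=\tau(|I|)$.

Using $|\phi|\leq1$ and \eqref{eq:coarea} outside $J_v$, and the last bound and Fubini's theorem on $J_v$, we find
\begin{equation*}
\E(v;B)\geq\int_{s_-}^{s_+}\int_B\phi(\cdot,s)\cdot\mathrm dD1_{\{v>s\}}\dd s.
\end{equation*}
Equality holds for $v=u$, since $u$ is continuous and $\phi(\cdot,s)$ is the inner unit normal on $\partial\{u>s\}$.
Subtracting and integrating by parts gives
\begin{equation*}
\E(v;B)-\E(u;B)\geq-\int_B(v-u)\dive z\dd x=-\Lambda\int_B(v-u)(u-f)\dd x.
\end{equation*}
Thus $\J(v;B)-\J(u;B)\geq\frac\Lambda2\int_B(v-u)^2\dd x\geq0$.
\end{proof}

\begin{example}[Smooth and Cantor-type minimizers]\label{ex:cantor}
Let $\sigma(m)=O(m^3)$ and take for $\Phi$ the identity.
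Then Theorem~\ref{thm:calibration} applies to every $C^2$ solution of $\dive\frac{\nabla u}{|\nabla u|}=\Lambda(u-f)$ with nonvanishing gradient, for instance to $u=f=x_n$.
Combining this with Theorem~\ref{thm:jump}, we obtain a complete criterion for savings comparable to $m^p$ near zero.
For any fixed $n\geq2$ and $\Lambda\geq0$, \emph{all local minimizers, for all domains and all Lipschitz data, are pure jump functions if and only if $p<3$}.
For costs of class $C^3$ near zero, the corresponding criterion is $\tau''(0)<0$.

Next let $\sigma(m)=O(m^p)$ with $p>3$, and let $\Lambda=0$ and $w=x_n$.
Take for $\Phi$ the Cantor function of the symmetric self-similar Cantor set $S\subset[0,1]$ of dimension $\frac2{p-1}$.
It is H\"older continuous with this exponent.
Hence $u=\Phi(x_n)$ is a nonconstant local minimizer near the origin.
Its derivative is diffuse and is carried by $\R^{n-1}\times S$, so the bound in Theorem~\ref{thm:dimension} is attained.
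\end{example}

\section{Discussion}

For power-like savings, the diffuse minimizer found in \cite{DW} occurs at the smallest exponent at which a diffuse part is possible at all.
This exponent depends neither on the dimension nor on the presence of a fidelity term with Lipschitz data.
For instance, $m/(1+m)$ and $\tanh m$ are both smooth, strictly concave and bounded, yet only the first forces all bounded local minimizers to be pure jump functions.

Our results determine the critical exponent, but not the exact borderline.
Savings such as $m^3\log(1/m)$ are covered by neither Theorem~\ref{thm:jump} nor Theorem~\ref{thm:calibration}.
Likewise, for $p=3$ we do not exclude a Cantor part of full dimension.
Both gaps arise because \eqref{eq:infinite} gives decay of infinite order, but does not show that $j(R)$ vanishes for small $R$.
The doubling condition is used in the last step of Proposition~\ref{prop:merge} to compare the marginal saving $\sigma'$ with the relative saving $\beta$, and we do not know whether it can be dropped.

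Finally, a pure jump function may have a jump set of infinite measure and need not be constant on the pieces of a Caccioppoli partition.
We make no claim about these finer properties.

\begin{thebibliography}{99}

\bibitem{ABD}
G.~Alberti, G.~Bouchitt\'e, and G.~Dal~Maso.
The calibration method for the Mumford--Shah functional and free-discontinuity problems.
\emph{Calc. Var. Partial Differential Equations}, 16:299--333, 2003.

\bibitem{AC}
H.~W. Alt and L.~A. Caffarelli.
Existence and regularity for a minimum problem with free boundary.
\emph{J. Reine Angew. Math.}, 325:105--144, 1981.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{BRW}
A.~Brancolini, C.~Rossmanith, and B.~Wirth.
Optimal micropatterns in 2D transport networks and their relation to image inpainting.
\emph{Arch. Ration. Mech. Anal.}, 228:279--308, 2018.

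\bibitem{BW}
A.~Brancolini and B.~Wirth.
General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary.
\emph{Calc. Var. Partial Differential Equations}, 57:82, 2018.

\bibitem{CCN}
V.~Caselles, A.~Chambolle, and M.~Novaga.
The discontinuity set of solutions of the TV denoising problem and some extensions.
\emph{Multiscale Model. Simul.}, 6:879--894, 2007.

\bibitem{CL}
M.~Cicalese and G.~P. Leonardi.
A selection principle for the sharp quantitative isoperimetric inequality.
\emph{Arch. Ration. Mech. Anal.}, 206:617--643, 2012.

\bibitem{DG}
G.~Dal~Maso and A.~Garroni.
Gradient bounds for minimizers of free discontinuity problems related to cohesive zone models in fracture mechanics.
\emph{Calc. Var. Partial Differential Equations}, 31:137--145, 2008.

\bibitem{DCL}
E.~De~Giorgi, M.~Carriero, and A.~Leaci.
Existence theorem for a minimum problem with free discontinuity set.
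\emph{Arch. Ration. Mech. Anal.}, 108:195--218, 1989.

\bibitem{DW}
C.~Dirks and B.~Wirth.
An adaptive finite element approach for lifted branched transport problems.
arXiv:2003.13797, 2020.

\bibitem{GKKOS}
Y.~Giga, A.~Kubo, H.~Kuroda, J.~Okamoto, and K.~Sakakibara.
On segmentation by total variation type energies of Kobayashi--Warren--Carter type with fidelity.
arXiv:2408.04228, 2024.

\bibitem{GKKS}
Y.~Giga, A.~Kubo, H.~Kuroda, and K.~Sakakibara.
Segmentation of monotone data by Kobayashi--Warren--Carter type total variation energies.
arXiv:2603.28078, 2026.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, second edition, 1983.

\bibitem{Giusti}
E.~Giusti.
\emph{Minimal Surfaces and Functions of Bounded Variation}.
Birkh\"auser, 1984.

\bibitem{HVW}
M.~Hinterm\"uller, T.~Valkonen, and T.~Wu.
Limiting aspects of non-convex $TV^\varphi$ models.
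arXiv:1412.7572, 2014.

\bibitem{JMZ}
B.~Jessen, J.~Marcinkiewicz, and A.~Zygmund.
Note on the differentiability of multiple integrals.
\emph{Fund. Math.}, 25:217--234, 1935.

\bibitem{LSW}
J.~Lohmann, B.~Schmitzer, and B.~Wirth.
Formulation of branched transport as geometry optimization.
arXiv:2109.07820, 2021.

\bibitem{Maggi}
F.~Maggi.
\emph{Sets of Finite Perimeter and Geometric Variational Problems}.
Cambridge University Press, 2012.

\bibitem{White}
B.~White.
Rectifiability of flat chains.
\emph{Ann. of Math.}, 150:165--184, 1999.

\bibitem{Xia}
Q.~Xia.
Optimal paths related to transport problems.
\emph{Commun. Contemp. Math.}, 5:251--279, 2003.

\end{thebibliography}
\end{document}
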